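\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[title]{appendix}
\usepackage{manyfoot}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{enumitem}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{thmstylethree}
\newtheorem*{remark}{Remark}

\def\OO{\boldsymbol{\Omega}}
\def\bb{\boldsymbol{\beta}}
\def\Sig{\boldsymbol{\Sigma}}
\def\gam{\boldsymbol{\gamma}}
\def\zz{\boldsymbol{\zeta}}
\def\DD{\boldsymbol{\Delta}}
\def\bA{\mathbf{A}}
\def\bM{\mathbf{M}}
\def\bT{\mathbf{T}}
\def\bV{\mathbf{V}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
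\def\dist{\mathsf{d}}

\begin{document}

\title{Polynomial-Time Bayesian Inference for Generalized Linear Mixed Models via Lifted Stochastic Gradients: Binary Outcomes Are the Only Hard Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
The marginal log-likelihood of a generalized linear mixed model (GLMM) is not concave. Guarantees for stochastic gradient and Gibbs samplers typically assume that it is, or start the sampler near the true parameter.
We determine when a GLMM with an unknown, unstructured random effects covariance can be fitted without a starting value, in time polynomial in the numbers of fixed and random effects.
The answer depends only on how many values the response can take.
If it takes at least three, we give a polynomial-time stochastic gradient algorithm for every exponential family, every regular link and every bounded covariate distribution.
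For log-concave conditional likelihoods, including the Poisson model with log link, it yields a polynomial-time posterior sampler that is accurate in total variation once the number of groups is polynomially large.
If the response is binary, fitting and sampling are NP-hard for every link, even when the model is correctly specified and identifiable and the variances are small.
Binary models become tractable again when each row of the random effects design is replicated within its group.
}

\maketitle

\section{Introduction}
\label{sec:intro}

Generalized linear mixed models (GLMMs) are the standard regression tool for clustered counts, proportions and binary outcomes \citep{breslow1993}.
Their computational difficulty is usually attributed to the integral over the random effects.
Baek, Agazzi, Medeiros and Berchuck \cite{baek2024} handle this integral inside stochastic gradient Langevin dynamics (SGLD), using Fisher's identity and an inner Markov chain.
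Their error bounds require the negative log-posterior to be strongly convex with a Lipschitz gradient, and they point out that many GLMMs violate these conditions.
Their experiments succeed for logistic models but deteriorate for Poisson models, and they raise the possibility that the log link must be abandoned.
This leaves a basic question. \emph{For which response families and links can a GLMM be fitted, and its posterior sampled, in polynomial time?}
We answer it for correctly specified models with known dispersion.
The link turns out to be irrelevant, and the one family that resists is the Bernoulli.

\medskip
\noindent{\bf Guarantees That Begin Near the Mode.}
Later work on stochastic gradients for GLMMs has addressed the divergence caused by reparameterized variances \citep{baek2026} and the error left by a finite budget and an inexact inner chain \citep{mendes2026}.
The latter analysis avoids global concavity by assuming a pilot estimate in the correct basin.
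Ascolani and Zanella \cite{ascolani2024} bound the mixing time of Gibbs samplers for a fixed number of population parameters, from a warm start or one built on the maximum likelihood estimate.
In other models, polynomial-time sampling has been obtained by combining a good starting point with local log-concavity \citep{belloni2009,nickl2024,altmeyer2022}, and our final sampling step follows that pattern.
The difficulty for GLMMs is to find the starting point.
With $q$ random effects there are $q(q+1)/2$ covariance parameters, so a grid search takes exponential time.

\medskip
\noindent{\bf Global Fitting and Its Limits.}
For the identity and log links, the marginal mean retains the form of a generalized linear model \citep{zeger1988}, which gives convex estimating criteria.
For other links, moment equations are consistent \citep{jiang1998} but come with no polynomial-time solver.
Gradient-type methods fit regression models under arbitrary covariate distributions when the mean is a monotone function, or monotone operator, of the linear predictor \citep{kakade2011,juditsky2019}.
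The moments of a GLMM, viewed as functions of the mean and variance of its linear predictor, need not have this property.
Polynomial regression needs no monotonicity \citep{kalai2008,shalev2011}, but its degree grows with the required accuracy.
We keep the degree fixed by using defect correction, an idea from numerical analysis \citep{stetter1978}.
On the negative side, posterior sampling for mixtures is known to be hard on worst-case data \citep{tosh2019}, and estimating a Gaussian mean is hard under adversarial nonconvex coarsening \citep{fotakis2021}.
Our lower bound concerns data drawn from an ordinary binary mixed model.
It uses the principle that linear equations together with one nonconvex relation can encode Boolean variables \citep{bodirsky2012}.

\medskip
We make three contributions:
(i) an algorithm that fits every non-binary GLMM in polynomial time from no starting value, although the likelihood can have spurious local maxima (Theorem \ref{thm:fit} and Proposition \ref{prop:trap});
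(ii) a polynomial-time posterior sampler that needs neither global convexity nor a globally Lipschitz gradient (Theorem \ref{thm:sample});
and (iii) a proof that both tasks are NP-hard for every binary link, with a design condition that removes the obstruction (Theorem \ref{thm:hard} and Proposition \ref{prop:rep}).

\section{Background on GLMMs and Computational Cost}

We observe independent, identically distributed groups $(\bX_i,\bZ_i,\bY_i)$, $i\in[n]$.
Group $i$ has $n_i\le m$ observations.
The rows of $\bX_i$ and $\bZ_i$ are $\bx_{it}\in\R^p$ and $\bz_{it}\in\R^q$.
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathrm{TV}$ for total variation distance.

\subsection{The model}

The population parameter is $\OO=(\bb,\Sig)$, with $\|\OO\|^2=\|\bb\|^2+\|\Sig\|^2$.
The random effects $\gam_i\sim\mathcal N_q(0,\Sig)$ are independent of the covariates.
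Given the linear predictors $\eta_{it}=\bx_{it}^\top\bb+\bz_{it}^\top\gam_i$, the responses $Y_{it}$ are independent with density
\begin{equation}\label{e:family}
k(y\mid\eta)=\exp\{y\,\theta(\eta)-b(\theta(\eta))\}
\end{equation}
with respect to a measure $\nu$ on $\R$.
The dispersion is known and absorbed into the notation.
The link determines the map $\theta$, which takes values in the interior of the natural parameter space.
We call the response \emph{binary} if the support of $\nu$ has two points, and \emph{non-binary} if it has at least three.

\begin{assumption}\label{a:family}
The map $\theta$ is three times continuously differentiable and $\theta'>0$.
The first three derivatives of $\theta$ and of $b\circ\theta$, and each moment $\E[|Y|^j\mid\eta]$, grow at most exponentially in $|\eta|$.
The functions $\theta$ and $b\circ\theta$, these derivatives, and the distribution function of $Y$ given $\eta$ can be evaluated in polynomial time.
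\end{assumption}

All models in Table \ref{tab:models} satisfy Assumption \ref{a:family}, and in all of them $\log k(y\mid\eta)$ is concave in $\eta$.

\begin{table}[t]
\centering
\caption{Common GLMMs and their worst-case complexity over designs.}
\label{tab:models}
\begin{tabular}{|l|c|c|}
\hline
Response & Links & Fitting and sampling\\
\hline\hline
Gaussian & identity & polynomial time\\
Poisson & log, softplus & polynomial time\\
Negative binomial, gamma & log & polynomial time\\
Binomial, $M\ge2$ trials & logit, probit, complementary log-log & polynomial time\\
Bernoulli & logit, probit, complementary log-log & NP-hard\\
\hline
\end{tabular}
\end{table}

\begin{assumption}\label{a:design}
For some $\Lambda\ge2$, all covariate vectors have norm at most $\Lambda$.
The data follow the model with parameter $\OO^*$ in
\[
\Theta=\{\OO:\ \Sig\succeq0,\ \|\OO\|\le\Lambda,\ \text{and almost surely } |\bx_{it}^\top\bb|\le B,\ \bz_{it}^\top\Sig\bz_{it}\le B\text{ for all }t\}.
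\]
\end{assumption}

The covariate distribution is otherwise arbitrary and unknown.
Groups may be smaller than $q$, and $\Sig^*$ may be singular.
We regard the response model \eqref{e:family} and $B$ as fixed, and let $p,q,m,\Lambda$ grow.
The letter $C$ denotes constants that depend only on \eqref{e:family} and $B$.

\subsection{The fitting problem}

Given its covariates, group $i$ has a Gaussian vector of linear predictors with mean $\ba_i=\bX_i\bb$ and covariance $\bV_i=\bZ_i\Sig\bZ_i^\top$.
Both are linear in $\OO$.
For $\DD=(\DD_\beta,\DD_\Sigma)$ we use two measures of error,
\begin{align*}
\|\DD\|_D^2&=\E\{\|\bX_i\DD_\beta\|^2+\|\bZ_i\DD_\Sigma\bZ_i^\top\|^2\},\\
\dist(\OO,\OO^*)&=\E\,\mathrm{TV}\{p(\cdot\mid\bX_i,\bZ_i,\OO),\,p(\cdot\mid\bX_i,\bZ_i,\OO^*)\},
\end{align*}
where the expectations are over the covariates.
Neither presupposes identifiability.

A response model is \emph{tractable} if, for every $B$, some algorithm returns $\widehat\OO$ with $\widehat\Sig\succeq0$ and $\E\,\dist(\widehat\OO,\OO^*)\le\varepsilon$ under Assumption \ref{a:design}, using time and a number of groups polynomial in $p,q,m,\Lambda$ and $1/\varepsilon$.
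Our algorithms tolerate inverse-polynomial rounding errors, which we suppress.

\section{Lifted Stochastic Gradients for GLMMs}

Section \ref{sec:blocks} reduces a GLMM to a regression on a five-dimensional linear index, with an invertible mean function.
Section \ref{sec:correct} shows how to solve such a regression, and Section \ref{sec:impl} states the algorithms.

\subsection{Reducing a group to two observations}
\label{sec:blocks}

Let the response be non-binary.
Choose $c_1<c_2$, neither an atom of $\nu$, that cut the line into three intervals $\mathcal I_0<\mathcal I_1<\mathcal I_2$ of positive $\nu$-measure.
Put $w_j(\eta)=\Pr(Y\in\mathcal I_j\mid\eta)$.
Let $\mathcal U\subset\R^5$ be the compact convex set of $\bu=(a_1,a_2,v_1,v_2,v_{12})$ with $|a_s|\le B$, $0\le v_s\le B$ and $v_{12}^2\le v_1v_2$.
For $(\eta_1,\eta_2)$ Gaussian with these means, variances and covariance, define
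\begin{equation}\label{e:F}
F(\bu)=\E\big(w_0(\eta_1),\ w_2(\eta_1),\ w_0(\eta_2),\ w_2(\eta_2),\ w_2(\eta_1)w_2(\eta_2)\big).
\end{equation}

\begin{lemma}\label{lem:inv}
Under Assumption \ref{a:family}, $F$ is continuously differentiable on $\mathcal U$, and there is $\kappa>0$ such that
$\|F(\bu)-F(\bu')\|\ge\kappa\|\bu-\bu'\|$ for all $\bu,\bu'\in\mathcal U$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:inv}.
\end{proof}

This is the only place where three response values are needed.
Two normal densities cross at most twice, and three response probabilities can detect two crossings.

Append to each group an artificial observation with $\bx=\bz=0$, so that every group has at least two.
Choose an ordered pair $s\ne t$ uniformly at random.
The \emph{block} $(\bA,\bT)$ of the group consists of the linear map
\[
\bA\OO=(\bx_s^\top\bb,\ \bx_t^\top\bb,\ \bz_s^\top\Sig\bz_s,\ \bz_t^\top\Sig\bz_t,\ \bz_s^\top\Sig\bz_t)
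\]
and the vector $\bT=(I_{s0},I_{s2},I_{t0},I_{t2},I_{s2}I_{t2})$, where $I_{sj}=1\{Y_s\in\mathcal I_j\}$.
For the artificial observation we set $I_{sj}=w_j(0)$.
Every entry of $\ba_i$ and $\bV_i$ occurs in some pair, so
\begin{equation}\label{e:block}
\E[\bT\mid\bA]=F(\bA\OO^*),\qquad \bA\OO^*\in\mathcal U,\qquad \|\DD\|_D^2\le2m^2\,\E\|\bA\DD\|^2 .
\end{equation}

\subsection{Defect correction with a polynomial of fixed degree}
\label{sec:correct}

If $F(\bA\OO^*)$ were observed, we could invert $F$ and recover $\OO^*$ by least squares.
We see only one noisy value $\bT$, and the same $\bA$ may never recur, so the noise must be removed first.

Choose a polynomial map $Q:\R^5\to\R^5$ such that
\begin{equation}\label{e:Q}
\rho=F-Q\quad\text{is $(\kappa/32)$-Lipschitz on }\mathcal U .
\end{equation}
To see that $Q$ exists, compose $F$ with a slight contraction toward an interior point of $\mathcal U$.
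The result is continuously differentiable on a neighborhood of $\mathcal U$, and the Weierstrass theorem approximates it together with its derivative.
The degree $D$ of $Q$ depends only on the response model and $B$.
It does not depend on the accuracy sought.

Define the lifted features $\Psi(\bA)=(1,\bA,\bA^{\otimes2},\dots,\bA^{\otimes D})$, arranged as a vector.
A monomial of degree $j$ in $\bA\OO^*$ is the inner product of $\bA^{\otimes j}$ with a tensor of norm $\|\OO^*\|^j$.
Hence
\[
Q(\bA\OO^*)=\bM^*\Psi(\bA),\qquad \|\bM^*\|\le\Lambda^{C_0},
\]
for a matrix $\bM^*$ and a known constant $C_0$.

Let $\Pi$ be the projection onto $\mathcal U$, and let $\OO$ be any current estimate.
The corrected response $\bT-\rho(\Pi\bA\OO)$ has conditional mean $\bM^*\Psi(\bA)$, up to an error of at most $(\kappa/32)\|\bA(\OO-\OO^*)\|$.
Linear regression on $\Psi(\bA)$ therefore removes the noise, and leaves a bias that is a small fraction of the current error.
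Inverting $Q$ block by block and regressing on $\bA$ then halves that error, however large it was.

\subsection{Implementation of the algorithms}
\label{sec:impl}

\subsubsection*{Global Fitting}

By SGD we mean $N$ steps of projected stochastic gradient descent, each on a fresh block, followed by averaging the iterates.
We use the following standard guarantee \citep{nemirovski2009}.
If the loss is convex, the constraint set is closed and convex with diameter $R$, and the stochastic gradients have norm at most $L$, then step size $R/(L\sqrt N)$ gives
\begin{equation}\label{e:sgd}
\text{expected excess risk}\le RL/\sqrt N .
\end{equation}

\begin{algorithm}[t]
\caption{Lifted SGD with Defect Correction}\label{alg}
\begin{algorithmic}
\Require $n\ge8$ groups, $\Lambda$, $Q$
\State Set $J=\lceil\log_2n\rceil$, $N=\lfloor n/(2J)\rfloor$ and $\OO_0=0$
\State Form one block from each group, and an $N^{-1/4}$-net $\mathcal U_N\subset\mathcal U$
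\For{$j=1,\dots,J$}
\State Obtain $\bM_j$ by SGD on $\E\|\bT-\rho(\Pi\bA\OO_{j-1})-\bM\Psi(\bA)\|^2$ over $\|\bM\|\le\Lambda^{C_0}$
\State Define $\tilde\bu_j(\bA)=\arg\min_{\bu\in\mathcal U_N}\|Q(\bu)-\bM_j\Psi(\bA)\|$
\State Obtain $\OO_j$ by SGD on $\E\|\tilde\bu_j(\bA)-\bA\OO\|^2$ over $\Sig\succeq0$, $\|\OO\|\le\Lambda$
\EndFor
\State \Return $\widehat\OO=\OO_J$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} makes one pass through the data, and both of its regressions are convex.
The features need not be formed, since they enter only through $\langle\Psi(\bA),\Psi(\bA')\rangle=\sum_{j\le D}\langle\bA,\bA'\rangle^j$.

\subsubsection*{Posterior Sampling}

Write $f_i(\OO)=-\log p(\bY_i\mid\bX_i,\bZ_i,\OO)$ and $f=\sum_{i=1}^nf_i$.
Let $s_i=\nabla_{\OO}\log p(\bY_i,\gam_i\mid\bX_i,\bZ_i,\OO)$ be the complete-data score.
The identities of Fisher and Louis \citep{louis1982} give
\begin{equation}\label{e:louis}
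\nabla f_i=-\E_{\OO}[s_i\mid\bY_i],\qquad
\nabla^2f_i=-\E_{\OO}[\nabla s_i\mid\bY_i]-\mathrm{Var}_{\OO}[s_i\mid\bY_i].
\end{equation}
As in \cite{baek2024}, we evaluate these by an inner sampler for $\gam_i$.
The posterior sampler has three steps.
\begin{enumerate}[label=S\arabic*.]
\item Run Algorithm \ref{alg} on each of $\lfloor n^{1/10}\rfloor$ disjoint batches of equal size. Keep an estimate that lies within $\frac23n^{-1/5}$ of more than half of the estimates, or any estimate if there is none.
\item Take three Newton steps on $f$, computing $\nabla f/n$ and $\nabla^2f/n$ to accuracy $1/n$.
\item Draw from the Gaussian distribution centered at the last iterate, with precision equal to the computed Hessian of $f$ there.
\end{enumerate}

\section{Theoretical Considerations}
\label{sec:theory}

We first analyze Algorithm \ref{alg}, then the sampler, and finally the binary case.

\subsection{Global error analysis}

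\begin{theorem}\label{thm:fit}
Let the response be non-binary, and suppose Assumptions \ref{a:family} and \ref{a:design} hold.
Algorithm \ref{alg} runs in time polynomial in $n,m,p,q$, and
\[
\E\|\widehat\OO-\OO^*\|_D^2\le(m\Lambda)^C\Big(\frac{\log n}{n}\Big)^{1/2},\qquad
\E\,\dist(\widehat\OO,\OO^*)\le(m\Lambda)^C\Big(\frac{\log n}{n}\Big)^{1/8}.
\]
In particular, every non-binary response model is tractable.
\end{theorem}
\begin{proof}
See Appendix \ref{app:fit}.
\end{proof}

\begin{remark}
The bounds depend on $p$ and $q$ only through $\Lambda$.
The contraction argument uses only \eqref{e:block} and Lemma \ref{lem:inv}.
It therefore applies to any regression with bounded responses whose mean is a known, continuously differentiable, bi-Lipschitz function of a fixed number of linear indices ranging over a convex body.
\end{remark}

The theorem is not explained by a benign likelihood.
Local ascent can be trapped in a tractable model, even with unlimited data.

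\begin{proposition}\label{prop:trap}
For every $M\ge2$ there is an identifiable binomial-logit GLMM with $M$ trials and $p=q=2$ whose expected log-likelihood has a local maximum, at a positive definite $\Sig$, that is not global.
\end{proposition}
\begin{proof}
See Appendix \ref{app:fit}.
\end{proof}

\subsection{Accuracy of posterior sampling}

For sampling we add a rank condition on the design and a condition on the prior.

\begin{assumption}\label{a:post}
For some $K\ge\max\{p,q,m,\Lambda\}$:
\begin{enumerate}[label=(\alph*)]
\item $\|\DD\|^2\le K\|\DD\|_D^2$ for every $\DD$ with $\DD_\Sigma$ symmetric;
\item the prior is supported in $\Theta$, the ball of radius $1/K$ about $\OO^*$ lies in $\Theta$, and on this ball the prior has a density whose logarithm is $K$-Lipschitz and at least $-K$.
\end{enumerate}
\end{assumption}

Part (a) is a linear condition.
If it fails for every $K$, the model is not identifiable, whatever the response.

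\begin{theorem}\label{thm:sample}
Let the response be non-binary, with $\log k(y\mid\eta)$ concave in $\eta$, and suppose Assumptions \ref{a:family}--\ref{a:post} hold.
Steps S1--S3 can be implemented so that the following holds whenever $n\ge K^C$.
The running time is polynomial in $n$.
With probability at least $1-1/n$ over the data, the law of the output is within $n^{-1/3}$ of the exact posterior in total variation.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sample}.
\end{proof}

\begin{remark}
The concavity hypothesis concerns one response given its random effects.
It does not make $f$ convex, as Proposition \ref{prop:trap} shows.
The proof establishes that $f$ is smooth and strongly convex on a ball that carries almost all of the posterior mass, and that step S1 finds this ball.
It also establishes the Laplace approximation to the posterior of $\OO$ in growing dimension, which \cite{baek2024} leaves unproved for mixed models.
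\end{remark}

\subsection{Binary outcomes}

A single binary observation reveals one number about the mean and variance of its linear predictor.
It confines them to a curve, and for every link some of these curves are not straight.
This is enough to encode satisfiability.

\begin{theorem}\label{thm:hard}
Let the response be binary, with any link satisfying Assumption \ref{a:family}, and fix any $B>0$.
Consider instances satisfying Assumptions \ref{a:design} and \ref{a:post} with $m=2$, a known covariate distribution, the uniform prior on $\Theta$, and $K$ polynomial in $q$.
There is $\varepsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm can perform any of the following tasks on all such instances.
\begin{enumerate}[label=(\roman*)]
\item Return $\widehat\OO$ with $\widehat\Sig\succeq0$ and $\dist(\widehat\OO,\OO^*)\le\varepsilon_0$ with probability at least $1/10$, using time and sample size polynomial in $K$.
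\item Return $\widehat\OO$ with $\|\widehat\OO-\OO^*\|\le\varepsilon_0$ with the same probability and resources, given the promise that
\begin{equation}\label{e:ident}
\min\{1,\|\OO-\OO^*\|\}\le K\,\dist(\OO,\OO^*)\quad\text{for all $\OO$ with }\Sig\succeq0 .
\end{equation}
\item Given \eqref{e:ident}, sample within total variation $1/2$ of the posterior, with probability at least $1/2$ over the data and in time polynomial in $n$, for all $n$ exceeding some fixed power of $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

Theorems \ref{thm:fit} and \ref{thm:hard} give the classification.
\emph{Unless $\mathrm{NP}=\mathrm{RP}$, a response model satisfying Assumption \ref{a:family} is tractable if and only if it is not binary.}

\begin{remark}
In the hard instances, the likelihood of each group is an integral of dimension at most one, and the posterior concentrates at $\OO^*$ with polynomially many groups.
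The obstruction is therefore neither integration nor a lack of information.
No improvement of the inner chain or the quadrature rule can remove it.
\end{remark}

It can be removed by design.
Call the design \emph{replicated} if, almost surely, every row of $\bZ_i$ occurs at least twice in $\bZ_i$.
The rows of $\bX_i$ are unrestricted.
An example is an experiment with random effects for conditions, in which each subject has at least two trials in each condition they receive.

\begin{proposition}\label{prop:rep}
With the blocks defined in Appendix \ref{app:inv}, Theorems \ref{thm:fit} and \ref{thm:sample} also hold for binary responses on replicated designs.
\end{proposition}
\begin{proof}
See Appendix \ref{app:inv}.
\end{proof}

\section{Discussion}

We have shown that the number of response values decides whether a GLMM can be fitted in polynomial time on all designs.
Two binomial trials per observation suffice, and one does not.
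The Poisson difficulties reported in \cite{baek2024} therefore do not reflect a barrier to polynomial-time inference under the log link.
Conversely, for logistic models, no sampler can have a polynomial guarantee that is free of assumptions on convexity, initialization and design, unless $\mathrm{NP}=\mathrm{RP}$.

The results have several limitations.
The exponent $C$ depends on the response model and on $B$, and our compactness argument does not estimate it.
It may be large, and we have not tested the algorithms numerically.
We assume a correctly specified model with known dispersion, and Theorem \ref{thm:sample} assumes a prior of bounded support.
The lower bound concerns worst-case designs with growing $q$.
It does not conflict with the good behavior of logistic models that have few random effects.

Two questions remain.
The first is whether polynomial time is attainable for all non-binary models with a number of groups nearly linear in the number of parameters.
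The second is which binary designs without replication are tractable.

\begin{appendices}

\section{Invertibility of the block means}
\label{app:inv}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
By Assumption \ref{a:family}, each $w_j$ has two continuous derivatives of at most exponential growth.
For a function $g(\eta_1,\eta_2)$ of this kind, Gaussian integration by parts gives
\[
\partial_{a_s}\E g=\E\,\partial_sg,\qquad
\partial_{v_s}\E g=\tfrac12\E\,\partial_s^2g,\qquad
\partial_{v_{12}}\E g=\E\,\partial_1\partial_2g
\]
in the interior of $\mathcal U$.
The right sides are continuous on $\mathcal U$, so $F$ is continuously differentiable up to the boundary.

\emph{Step 1: sign patterns.}
This step is the classical argument for Chebyshev systems \citep{karlin1966}.
Let $\mathcal W$ be the span of $w_0,w_1,w_2$, which is also the span of $1,w_0,w_2$.
A nontrivial combination has the form $e^{-b(\theta)}g(\theta)$, where $g(\theta)=\int\alpha(y)e^{y\theta}\nu(dy)$ and $\alpha\not\equiv0$ is constant on each $\mathcal I_j$.
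Choose $S\subseteq\{1,2\}$ so that $\alpha(y)\prod_{j\in S}(y-c_j)$ does not change sign.
Then $\prod_{j\in S}(\partial_\theta-c_j)g$ has no zero.
By Rolle's theorem applied to $e^{-c\theta}g$, an operator $\partial_\theta-c$ removes at most one zero, counted with multiplicity.
So $g$ has at most two zeros, and since $\theta'>0$ the same holds for the combination as a function of $\eta$.

For $s\le t$, two linear conditions give a nontrivial combination that vanishes at $s$ and $t$, doubly if $s=t$.
It has no other zeros.
After a change of sign, it has the sign of $(\eta-s)(\eta-t)$, and its second derivative at $s$ is positive if $s=t$.
Also $w_2'=\theta'\,\mathrm{Cov}(Y,1\{Y>c_2\}\mid\eta)>0$, so $w_2-w_2(s)$ has the sign of $\eta-s$.
Thus every polynomial of degree at most two that changes sign has the same sign as some $w\in\mathcal W$.

\emph{Step 2: one observation.}
We show that $(a,v)\mapsto(\E w(\eta))_{w\in\mathcal W}$, where $\eta\sim\mathcal N(a,v)$, is injective on $\R\times[0,\infty)$ and has an injective derivative.

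Let $(a,v)\ne(a',v')$ with $v\ge v'$.
If $v'>0$, the log ratio of the two densities is a polynomial of degree at most two that changes sign.
A function $w$ of the same sign has different expectations under the two laws.
If $v>v'=0$, use the nonnegative $w$ with a double zero at $a'$.
If $v=v'=0$, use $w_2$.

The derivative in a direction $(\dot a,\dot v)\ne0$ is $\dot a\,\E w'+\tfrac12\dot v\,\E w''$.
For $v>0$ it equals
\[
\E\Big[w(\eta)\Big\{\dot a\,\frac{\eta-a}{v}+\dot v\,\frac{(\eta-a)^2-v}{2v^2}\Big\}\Big].
\]
The polynomial in braces is nonzero with mean zero, so it changes sign, and a matching $w$ makes the expectation positive.
For $v=0$, use the $w$ with a double zero at $a$ if $\dot v\ne0$, and $w_2$ otherwise.

\emph{Step 3: two observations.}
By Step 2, the first four coordinates of $F$ determine $(a_1,v_1,a_2,v_2)$, and likewise for derivatives.
The derivative of the fifth coordinate in $v_{12}$ is $\E\,w_2'(\eta_1)w_2'(\eta_2)>0$.
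So $F$ is injective and its Jacobian $\nabla F$ is invertible throughout $\mathcal U$.

Suppose $\|F(\bu_j)-F(\bu_j')\|/\|\bu_j-\bu_j'\|\to0$.
Along a subsequence, $\bu_j$, $\bu_j'$ and the unit vectors between them converge.
Injectivity forces the two limit points to coincide.
Since $\mathcal U$ is convex and $\nabla F$ is continuous, $\nabla F$ annihilates the limiting unit vector there, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Label the responses $0$ and $1$, and put $G(\eta)=\Pr(Y=1\mid\eta)$, so that $G'>0$.
Append two artificial observations with $\bx=\bz=0$ and ``response'' $G(0)$.
Choose uniformly a tuple $(s,s',t,t')$ of distinct observations with $\bz_s=\bz_{s'}$ and $\bz_t=\bz_{t'}$, and set
\begin{align*}
\bA\OO&=(a_s,a_{s'},V_{ss},\ a_t,a_{t'},V_{tt},\ V_{st}),\\
\bT&=(Y_s,Y_{s'},Y_sY_{s'},\ Y_t,Y_{t'},Y_tY_{t'},\ Y_sY_t).
\end{align*}
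Every entry of $\ba_i$ and $\bV_i$ is a coordinate of some block.
So \eqref{e:block} holds for the corresponding $\mathcal U\subset\R^7$ and $F$, with a larger polynomial in $m$.
The proofs of the two theorems use the non-binary response only through \eqref{e:block} and Lemma \ref{lem:inv}.
The last coordinate of $F$ has a positive derivative in $V_{st}$.
By Step 3 above, it remains to show that
\[
(a_1,a_2,v)\mapsto(\E g_1,\ \E g_2,\ \E g_1g_2),\qquad g_j=G(a_j+\sqrt v\,\xi),\quad\xi\sim\mathcal N(0,1),
\]
is injective with an injective derivative.

We use the following fact.
If $h(\xi)$ has mean zero and the sign of $\xi-\xi_0$, then $\E hg=\E h\{g-g(\xi_0)\}$ is nonnegative for nondecreasing $g$, and positive for strictly increasing $g$.

Suppose $(\tilde a_1,\tilde a_2,\tilde v)$ gives the same first two coordinates.
If $\tilde v=v$, then $\tilde a_j=a_j$.
If $\tilde v>v$, the fact applies to $h=\tilde g_j-g_j$, so
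\[
\E\tilde g_1\tilde g_2-\E g_1g_2=\E(\tilde g_1-g_1)\tilde g_2+\E(\tilde g_2-g_2)g_1>0 .
\]
This proves injectivity.

Now take a nonzero direction along which $\E g_1$ and $\E g_2$ are stationary.
Then $\dot v\ne0$, say $\dot v>0$.
If $v>0$, the fact applies to $\dot g_j=G'(a_j+\sqrt v\xi)\{\dot a_j+\dot v\xi/(2\sqrt v)\}$ and gives $\E(\dot g_1g_2+g_1\dot g_2)>0$.
If $v=0$, the derivative of $\E g_1g_2$ is $\dot vG'(a_1)G'(a_2)>0$.
\end{proof}

\section{Global fitting}
\label{app:fit}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
Let $\bA$ come from an independent block and put $\bu^*=\bA\OO^*$.
Write $\|\cdot\|_2$ for the root mean square over $\bA$ and all randomness in the algorithm, and let $r_j=\|\bA\OO_j-\bu^*\|_2$.
In both regressions the diameters and stochastic gradients are at most $\Lambda^C$.
By \eqref{e:sgd}, each has expected excess risk at most $\alpha^2$ given the past, where $\alpha=\Lambda^CN^{-1/4}$.
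Enlarge $C$ so that $\alpha$ also exceeds $N^{-1/4}$ times the Lipschitz constant of $Q$ on $\mathcal U$.

In round $j$, the corrected response has conditional mean $Q(\bu^*)+e$, where $e=\rho(\bu^*)-\rho(\Pi\bA\OO_{j-1})$.
The projection is 1-Lipschitz and fixes $\bu^*$, so $\|e\|_2\le\kappa r_{j-1}/32$.
Comparing $\bM_j$ with the feasible matrix $\bM^*$ gives $\|\bM_j\Psi-Q(\bu^*)-e\|_2^2\le\|e\|_2^2+\alpha^2$.
Hence
\[
\|\bM_j\Psi-Q(\bu^*)\|_2\le2\|e\|_2+\alpha .
\]
The definition of $\tilde\bu_j$ gives $\|Q(\tilde\bu_j)-Q(\bu^*)\|\le2\|\bM_j\Psi-Q(\bu^*)\|+\alpha$.
By Lemma \ref{lem:inv} and \eqref{e:Q}, $\|Q(\bu)-Q(\bu')\|\ge(\kappa/2)\|\bu-\bu'\|$ on $\mathcal U$.
Therefore
\[
\|\tilde\bu_j-\bu^*\|_2\le\frac2\kappa\big(4\|e\|_2+3\alpha\big).
\]
Comparing $\OO_j$ with the feasible point $\OO^*$ gives $\|\bA\OO_j-\tilde\bu_j\|_2\le\|\bu^*-\tilde\bu_j\|_2+\alpha$.
Thus
\[
r_j\le2\|\tilde\bu_j-\bu^*\|_2+\alpha\le\frac{r_{j-1}}2+\Big(\frac{12}\kappa+1\Big)\alpha .
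\]
Since $r_0\le C$, we obtain $r_J\le C/n+C\alpha$.
The first bound now follows from \eqref{e:block}.
The net can be chosen with polynomially many points, and the projection in the second regression amounts to clipping eigenvalues and rescaling.
So the running time is polynomial.

For the second bound, Assumption \ref{a:family} gives
\[
\mathrm{TV}\{k(\cdot\mid\eta),k(\cdot\mid\eta')\}\le Ce^{C|\eta|}|\eta-\eta'| .
\]
For $|\eta-\eta'|\le1$ this follows by integrating $\E|\partial_\eta\log k|$, and otherwise it is trivial.
Couple the two vectors of linear predictors of a new group as $\ba^*+(\bV^*)^{1/2}\xi$ and $\widehat\ba+\widehat\bV^{1/2}\xi$, with $\xi$ standard normal.
The coordinates of the first have means and variances bounded by $B$.
By Cauchy--Schwarz, the total variation distance for the group is at most
\[
C\sqrt m\,\big\{\|\widehat\ba-\ba^*\|^2+\|\widehat\bV^{1/2}-(\bV^*)^{1/2}\|^2\big\}^{1/2}.
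\]
The Powers--St{\o}rmer inequality \citep{powers1970} bounds the second term in braces by the trace norm of $\widehat\bV-\bV^*$, and hence by $\sqrt m\|\widehat\bV-\bV^*\|$.
Averaging over covariates gives
$\dist(\widehat\OO,\OO^*)\le Cm(\|\widehat\OO-\OO^*\|_D+\|\widehat\OO-\OO^*\|_D^{1/2})$.
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
Take groups of size one, with $(\bx,\bz)$ uniform on
\[
(\be_1,\be_1),\qquad\tau(\be_2,\be_2),\qquad\tau(\be_1+\be_2,\ \be_1+\be_2),\qquad\tau(\be_1+\be_2,\ \be_1-\be_2).
\]
By Step 2 of Appendix \ref{app:inv}, each design identifies $\bx^\top\bb$ and $\bz^\top\Sig\bz$, so $\OO$ is identifiable.
Let $\OO_\sigma=((1,\sigma),\mathrm{diag}(1,\sigma^2))$ and $\OO^*=\OO_2$.
Let $L_\tau(\OO)$ be the Kullback--Leibler divergence from the true law of a group to its law under $\OO$.

Let $\tau\to\infty$, with $\OO$ in a compact set on which $\Sig\succ0$.
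In each of the last three designs, $\Pr(Y=M)$ tends uniformly to $\Phi(\bx^\top\bb/\sqrt{\bz^\top\Sig\bz})$, and $\Pr(Y=0)$ to its complement.
Here $\Phi$ is the normal distribution function.
The remaining probabilities lie between two positive multiples of $1/\tau$, so they contribute $O(1/\tau)$ to $L_\tau$.
Thus $L_\tau$ converges uniformly to a continuous $L_\infty\ge0$, which vanishes exactly when
\[
\beta_1=\Sigma_{11}=1,\qquad\beta_2=\sqrt{\Sigma_{22}},\qquad\frac{1+\beta_2}{\sqrt{1+\Sigma_{22}\pm2\Sigma_{12}}}=\frac3{\sqrt5}.
\]
The solutions are $\OO_2$ and $\OO_{1/2}$.
For large $\tau$, the value $L_\tau(\OO_{1/2})$ is therefore below the minimum of $L_\tau$ on a fixed small sphere about $\OO_{1/2}$.
So $L_\tau$ has a local minimum inside the sphere, and by identifiability its value is positive.
\end{proof}

\section{Posterior sampling}
\label{app:sample}

We use two published results.
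First, if $\zz$ has a density proportional to $e^{-\|\zz\|^2/2}$ times a log-concave function, then $\E e^{t(g-\E g)}\le e^{t^2/2}$ for every 1-Lipschitz $g(\zz)$ and real $t$ \citep{ledoux2001}.
Second, suppose a convex body in $\R^q$ contains the unit ball and lies in the ball of radius $R$, and $g$ is concave and $L$-Lipschitz on it.
Given membership and evaluation oracles, one can sample within total variation $\delta$ of the density proportional to $e^g$ on the body, in time polynomial in $q,R,L,1/\delta$ \citep{lovasz2007}.

\begin{proof}[Proof of Theorem \ref{thm:sample}]
If no exponent $C$ sufficed, there would be a sequence of counterexamples with $n\to\infty$ and $K=n^{o(1)}$.
It is enough to show that the conclusion eventually holds along any such sequence.
Let $\mathcal B$ be the ball of radius $n^{-1/6}$ about $\OO^*$.
By Assumption \ref{a:post}(b), eventually $\mathcal B\subset\Theta$ and $\Sig\succeq\mathbf I/(2K)$ on $\mathcal B$.

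\emph{Step 1: derivative bounds.}
Fix a group and $\OO\in\mathcal B$.
Put $\zz=\Sig^{-1/2}\gam$ and $\mu_t(\OO)=\E_{\OO}[\eta_t\mid\bY]$, and define
\[
U=(1+\|\bY\|_\infty)\,e^{\max_t|\eta_t|}\,(1+\|\zz\|),\qquad
W(\OO)=(1+\|\bY\|_\infty)\,e^{\max_t|\mu_t(\OO)|}.
\]
By Assumption \ref{a:family}, the first three derivatives in $\OO$ of the complete log-likelihood are at most $(KU)^C$.
The concentration inequality applies to $\zz$ given $\bY$, and $\eta_t$ is $\sqrt B$-Lipschitz in $\zz$.
So for $j>0$,
\[
\E_{\OO}[e^{j|\eta_t|}\mid\bY]\le2e^{j|\mu_t|+j^2B/2}.
\]
Integration by parts gives $\E_{\OO}[\zz\mid\bY]=\sum_t\Sig^{1/2}\bz_t\,\E_{\OO}[\partial_\eta\log k(Y_t\mid\eta_t)\mid\bY]$, which has norm at most $(KW)^C$.
Applying concentration to the coordinates of $\zz$, we obtain
\begin{equation}\label{e:U}
\E_{\OO}[U^j\mid\bY]\le\{KW(\OO)\}^{C_j}\qquad\text{for every }j .
\end{equation}
The first three derivatives of $f_i$ are polynomials in conditional moments of the complete-data derivatives, as in \eqref{e:louis}.
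Also $\nabla\mu_t=(\bx_t,0)+\mathrm{Cov}_{\OO}(\eta_t,s_i\mid\bY)$.
Differentiation under the integral is valid because the log-concave function $k(y\mid\cdot)$ grows at most exponentially.
By \eqref{e:U}, all these derivatives are at most $\{KW(\OO)\}^C$.

At $\OO^*$, conditional Jensen and Assumption \ref{a:family} give $\E W(\OO^*)^j\le C_jm$ for every $j$.
Hence, with probability at least $1-n^{-2}$, $W(\OO^*)\le n^{o(1)}$ in all groups.
Move from $\OO^*$ along a segment in $\mathcal B$.
As long as no $\mu_t$ has changed by more than 1, we have $W\le eW(\OO^*)$ and $\|\nabla\mu_t\|\le n^{o(1)}$.
The segment has length at most $n^{-1/6}$, so a change of 1 never occurs.
Therefore, in all groups,
\begin{equation}\label{e:der}
W,\ \|\nabla f_i\|,\ \|\nabla^2f_i\|,\ \|\nabla^3f_i\|\le n^{o(1)}\qquad\text{throughout }\mathcal B .
\end{equation}

\emph{Step 2: curvature.}
Let $\mathcal J$ be the Fisher information of one group at $\OO^*$.
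For a direction $\DD$, put $\mathbf h=\nabla F(\bA\OO^*)\bA\DD$ and $S=\mathbf h^\top\{\bT-F(\bA\OO^*)\}$.
Differentiating the mean in \eqref{e:block} shows that the covariance of $S$ with the score in direction $\DD$ is $\E\|\mathbf h\|^2$.
Since $\bT$ is bounded, $\E S^2\le C\E\|\mathbf h\|^2$.
Cauchy--Schwarz, Lemma \ref{lem:inv}, \eqref{e:block} and Assumption \ref{a:post}(a) give
\[
\DD^\top\mathcal J\DD\ge\E\|\mathbf h\|^2/C\ge\kappa^2\,\E\|\bA\DD\|^2/C\ge K^{-C}\|\DD\|^2 .
\]
At $\OO^*$, the variables $\nabla f_i$ and $\nabla^2f_i-\mathcal J$ are centered and independent across groups, with $j$-th moments at most $K^{C_j}$.
By Rosenthal's inequality, both sums are at most $n^{1/2+o(1)}$ with probability at least $1-n^{-2}$.
With \eqref{e:der}, this shows that all eigenvalues of $\nabla^2f$ are $n^{1+o(1)}$ throughout $\mathcal B$.
So $f$ has a unique minimizer $\OO^\circ$ in $\mathcal B$, and $\|\OO^\circ-\OO^*\|\le n^{-1/2+o(1)}$.

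\emph{Step 3: mass outside $\mathcal B$.}
Let $\bar\OO$ be the result of S1, and let $L=\lfloor n^{1/10}\rfloor$.
Under any $\OO\in\Theta$, Theorem \ref{thm:fit} and Assumption \ref{a:post}(a) give each batch estimate a root mean square error of at most $n^{-9/40+o(1)}$.
Each is thus within $\frac13n^{-1/5}$ of $\OO$ with probability at least $3/4$.
By Hoeffding's inequality,
\begin{equation}\label{e:test}
\sup_{\OO\in\Theta}{\Pr}_{\OO}\big(\|\bar\OO-\OO\|>n^{-1/5}\big)\le e^{-L/8}.
\end{equation}
Write $\pi_0$ for the prior.
Changing measure inside the integral and using \eqref{e:test},
\[
\E_{\OO^*}\Big[1\{\|\bar\OO-\OO^*\|\le n^{-1/5}\}\int_{\mathcal B^c}e^{f(\OO^*)-f(\OO)}\pi_0(d\OO)\Big]\le e^{-L/8}.
\]
So the integral is at most $e^{-L/16}$, except with probability $2e^{-L/16}$.
On the other hand, integrating over the ball of radius $n^{-2}$ about $\OO^\circ$ gives
\begin{equation}\label{e:denom}
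\int e^{f(\OO^\circ)-f(\OO)}\pi_0(d\OO)\ge\exp(-n^{o(1)}).
\end{equation}
Since $f(\OO^\circ)\le f(\OO^*)$, the posterior mass of $\mathcal B^c$ is at most $\exp(-n^{1/10-o(1)})$.

\emph{Step 4: Laplace approximation.}
Let $\mathcal B'$ be the ball of radius $n^{-7/15}$ about $\OO^\circ$, and let $\mathcal G=\mathcal N(\OO^\circ,\nabla^2f(\OO^\circ)^{-1})$.
On $\mathcal B\setminus\mathcal B'$, strong convexity gives $f-f(\OO^\circ)\ge n^{1/15-o(1)}$.
By \eqref{e:denom} and Step 3, the posterior mass outside $\mathcal B'$ is at most $\exp(-n^{1/15-o(1)})$.
The same bound holds for $\mathcal G$.
On $\mathcal B'$, the cubic Taylor remainder of $f$ is at most $n^{1+o(1)}n^{-7/5}$, and the log prior varies by at most $2Kn^{-7/15}$.
So the posterior is within $n^{-2/5+o(1)}$ of $\mathcal G$ in total variation.

\emph{Step 5: computation.}
To evaluate \eqref{e:louis} at $\OO\in\mathcal B$, restrict the conditional law of $\zz$ to the convex body
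\[
\{\|\zz\|\le n,\ \max_t|\eta_t|\le\log n\},
\]
which eventually contains the unit ball.
By \eqref{e:der}, $\max_t|\mu_t|=o(\log n)$.
By concentration and \eqref{e:U}, the restriction changes the required moments by less than any power of $1/n$.
On the body, the log density is concave and $n^C$-Lipschitz, and the integrands are at most $n^C$.
Polynomially many independent runs of the log-concave sampler therefore give $\nabla f/n$ and $\nabla^2f/n$ to accuracy $1/n$, with failure probability at most $n^{-2}$.

Each Newton step then maps an error $r=\|\OO-\OO^\circ\|$ to at most $n^{o(1)}(r^2+1/n)$.
Starting from $r\le2n^{-1/5}$, the iterates stay in $\mathcal B$, and three steps give $r\le n^{-1+o(1)}$.
The Gaussian in S3 is thus within $n^{-1/2+o(1)}$ of $\mathcal G$.
By \eqref{e:test} and Markov's inequality, S1 fails with conditional probability at most $1/n$ given the data, except on datasets of probability $ne^{-L/8}$.
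Collecting terms, the total variation error is at most $n^{-2/5+o(1)}$ outside a set of datasets of probability $O(n^{-2})$.
\end{proof}

\section{Hardness for binary outcomes}
\label{app:hard}

Put $G(\eta)=\Pr(Y=1\mid\eta)$ and $H(a,v)=\E G(a+\sqrt v\,\xi)$, where $\xi\sim\mathcal N(0,1)$.
For $v>0$, the function $H$ is real analytic, with $H_a>0$, $H_v=H_{aa}/2$ and $G(-\infty)<H<G(\infty)$.
Its level sets are therefore locally analytic curves $a=\varphi(v)$.

\begin{lemma}\label{lem:curve}
Every nonempty open subset of $\{v>0\}$ contains a point at which the level curve has $\varphi'\ne0$ and $\varphi''\ne0$.
\end{lemma}
\begin{proof}
If $H_v$ vanished on the open set, analyticity would give $H_{aa}\equiv0$.
This is impossible, since $H(\cdot,v)$ is bounded and strictly increasing.
So some arc of a level curve in the set has nonzero slope.
If $\varphi''$ vanished on this arc, analyticity would make $H(a_0+sv,v)$ constant for all $v>0$, for some $a_0$ and $s\ne0$.
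But as $v\to\infty$ this quantity tends to $G(\infty)$ or $G(-\infty)$, which $H$ never attains.
\end{proof}

The conditions of the lemma are open.
We may therefore fix a rational point $(a_0,v_0)$ and an interval $\mathcal I=[v_0-h,v_0+h]$ with the following properties.
The level curve $\varphi$ through $(a_0,v_0)$ is defined on $\mathcal I$, its graph lies in $\{|a|<B/12,\ 0<v<B/4\}$, and $\varphi'$ and $\varphi''$ do not vanish on $\mathcal I$.
Put $p_0=H(a_0,v_0)$.
For $v\in\mathcal I$, we have $H(a,v)=p_0$ if and only if $a=\varphi(v)$.
Fix a rational $\lambda>0$ with $\lambda+2\sqrt{2\lambda v_0}\le h$.

We use two kinds of groups, which we call \emph{probes}.
The probe $\mathsf S(\bx,\bz)$ is a single observation.
The probe $\mathsf P(\bz)$ consists of two observations, both with covariates $(0,\bz)$, and its law depends only on $v=\bz^\top\Sig\bz$.
For each fixed $v^*>0$,
\begin{equation}\label{e:pair}
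\min\{1,|v-v^*|\}\le C_{v^*}\,\mathrm{TV}(\text{law of $\mathsf P$ at }v,\ \text{law of $\mathsf P$ at }v^*)\qquad\text{for all }v\ge0 .
\end{equation}
Indeed, the sum of the two responses is binomial given the random effects, so Step 2 of Appendix \ref{app:inv} gives injectivity and a nonzero derivative in $v$.
Moreover, the law determines $\E\{G-G(-\infty)\}\{G(\infty)-G\}$, with $G$ evaluated at $\sqrt v\,\xi$.
This is positive at $v^*$ and tends to zero as $v\to\infty$.
Compactness now gives \eqref{e:pair}.

\subsubsection*{A Model with Exactly Two Solutions}

A \emph{gadget} has two fixed effects $\beta_+,\beta_-$, with unit vectors $\mathbf f_+,\mathbf f_-$, and three random effects, with unit vectors $\be_0,\be_+,\be_-$.
Its eight probes and their target laws are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Probes & Target\\
\hline\hline
$\mathsf P(\be_0)$ & variance $v_0-\lambda$\\
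$\mathsf P(\be_++\be_-)$, $\mathsf P(\be_+-\be_-)$ & variance $2\lambda$\\
$\mathsf S(\mathbf f_+,\be_0\pm\be_+)$, $\mathsf S(\mathbf f_-,\be_0\pm\be_-)$ & probability $p_0$\\
$\mathsf S(\mathbf f_++\mathbf f_-,0)$ & probability $G\{\varphi(v_0+\lambda/2)+\varphi(v_0-\lambda/2)\}$\\
\hline
\end{tabular}
\end{center}
Let $\omega$ collect $\beta_\pm$ and the $3\times3$ covariance block.
Let $\delta(\omega)$ be the largest total variation distance between a probe and its target.
For $t\in\{-1,1\}$, let $\omega^t$ have a diagonal block with
\[
\Sigma_{00}=v_0-\lambda,\qquad\Sigma_{\pm\pm}=\lambda\pm t\lambda/2,\qquad\beta_\pm=\varphi(v_0\pm t\lambda/2).
\]

\begin{lemma}\label{lem:gadget}
We have $\delta(\omega^{1})=\delta(\omega^{-1})=0$.
For every $\omega$ with a positive semidefinite block,
$\min\{1,\|\omega-\omega^1\|,\|\omega-\omega^{-1}\|\}\le C\delta(\omega)$.
\end{lemma}
\begin{proof}
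The first claim follows by substitution.
Suppose $\delta(\omega)=0$.
By \eqref{e:pair}, $\Sigma_{00}=v_0-\lambda$, $\Sigma_{+-}=0$ and $\Sigma_{\pm\pm}=\lambda\pm s$ for some $s$.
Positive semidefiniteness gives $|s|\le\lambda$ and $|\Sigma_{0\pm}|\le\sqrt{2\lambda v_0}$.
So the four variances in the third row lie in $\mathcal I$, and
\[
\beta_+=\varphi(v_0+s\pm2\Sigma_{0+}),\qquad\beta_-=\varphi(v_0-s\pm2\Sigma_{0-})
\]
for both signs.
Since $\varphi$ is injective, $\Sigma_{0+}=\Sigma_{0-}=0$.
The function $s\mapsto\varphi(v_0+s)+\varphi(v_0-s)$ is even and strictly convex or strictly concave.
The last probe therefore forces $s=\pm\lambda/2$, so $\omega^{\pm1}$ are the only zeros of $\delta$.

Next, take a direction at $\omega^t$ along which all eight laws are stationary.
The first two rows give $\dot\Sigma_{00}=\dot\Sigma_{+-}=0$ and $\dot\Sigma_{\pm\pm}=\pm\dot s$.
Since $\varphi'\ne0$, the third row gives $\dot\Sigma_{0\pm}=0$ and $\dot\beta_\pm=\pm\varphi'(v_0\pm t\lambda/2)\dot s$.
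The last row gives $\dot\beta_++\dot\beta_-=0$, so $\dot s=0$ because $\varphi'$ is injective.
Thus the inequality holds near $\omega^{\pm1}$.

Finally, any sequence with $\delta(\omega)\to0$ is bounded.
Its covariance block has bounded trace by \eqref{e:pair}.
Then $\beta_\pm$ are bounded, because $H(a,v)\to G(\pm\infty)\ne p_0$ as $a\to\pm\infty$, uniformly for bounded $v$.
By continuity, $\delta$ is bounded away from zero outside any neighborhood of $\{\omega^1,\omega^{-1}\}$.
\end{proof}

At $\omega^t$ we have $\beta_+-\beta_-=tg$, where $g=\varphi(v_0+\lambda/2)-\varphi(v_0-\lambda/2)\ne0$.
A gadget thus stores a sign that its own data do not reveal.

\subsubsection*{The Reduction}

We use two results.
It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses \citep{hastad2001}.
Also, if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula, then $\mathrm{NP}=\mathrm{RP}$ \citep{valiant1986}.
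The usual conversion to 3-CNF preserves the number of solutions, and we allow repeated literals in a clause.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take a 3-CNF formula, and write ``poly'' for a fixed polynomial in its size.
Code truth values as signs $t_j$, so that a literal is $\sigma t_j$ with $\sigma=\pm1$.
Give each clause two new variables $t',t''$ and the equation
\begin{equation}\label{e:clause}
\sigma_1t_{j_1}+\sigma_2t_{j_2}+\sigma_3t_{j_3}-t'-2t''=2 .
\end{equation}
It has exactly one solution $(t',t'')$ if the clause is satisfied, and none otherwise.

Give each variable, old or new, a gadget on its own coordinates.
For each equation \eqref{e:clause}, written $\sum_j\alpha_jt_j=2$, add the \emph{clause probe}
\[
\mathsf S\Big(\sum_j\alpha_j(\mathbf f_{j+}-\mathbf f_{j-}),\ 0\Big),\qquad\text{with target probability }G(2g).
\]
For probes $\mathsf P(\bz)$ and $\mathsf P(\bz')$ from different gadgets, add the \emph{cross probe} $\mathsf P(\bz+\bz')$, whose target variance is the sum of their targets.
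Attach to each clause its clause probe and the probes of its gadgets, at most 41 in all.
To draw a design, with probability $1/2$ choose a uniform clause and a uniform probe attached to it.
Otherwise choose uniformly among all probes.
Every probe has probability at least $1/\mathrm{poly}$.

Suppose $t$ solves all the equations.
Let $\OO^*$ equal $\omega^{t_j}$ on gadget $j$, with zero covariance between gadgets.
Then every probe has its target law.
These laws do not depend on $t$, and they involve finitely many constants, each computable to inverse-polynomial accuracy.
So, \emph{without knowing $t$}, we can generate any polynomial number of groups from the model at $\OO^*$ in polynomial time, up to total variation $1/100$.

We check the assumptions.
The covariates have bounded norm, and we may take $\Lambda=C\sqrt q$.
In every probe, $|\bx^\top\bb^*|$ and $\bz^\top\Sig^*\bz$ are below $B$ by a fixed margin, and $\Sig^*\succeq(\lambda/2)\mathbf I$.
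So $\Theta$ contains a ball of radius $1/\mathrm{poly}$ about $\OO^*$, and the uniform prior has log density at least $-\mathrm{poly}$.
Each coordinate of $\OO$ is a combination, with bounded coefficients, of boundedly many of the quantities $\bx^\top\bb$ and $\bz^\top\Sig\bz$.
Thus Assumptions \ref{a:design} and \ref{a:post} hold with $K=\mathrm{poly}$.

Given any $\OO$ with $\Sig\succeq0$, decode $\hat t_j=\mathrm{sign}\{(\beta_{j+}-\beta_{j-})/g\}$.
There is a constant $\varepsilon_1>0$ such that $\hat t$ satisfies a clause's equation whenever all its attached probes are within $\varepsilon_1$ of their targets.
Indeed, for small $\varepsilon_1$, Lemma \ref{lem:gadget} places each of its gadgets within $C\varepsilon_1$ of $\omega^{\hat t_j}$.
The linear predictor of the clause probe is then within $C\varepsilon_1$ of $g\sum_j\alpha_j\hat t_j$.
It is also within $C\varepsilon_1$ of $2g$, because $G'>0$.
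The integer $\sum_j\alpha_j\hat t_j$ must therefore equal 2.
Set $\varepsilon_0=\min\{\varepsilon_1/1000,\ |g|/4,\ 1/2\}$.

(i) If $\dist(\widehat\OO,\OO^*)\le\varepsilon_0$, the fraction of clauses that $\hat t$ violates is at most $82\varepsilon_0/\varepsilon_1<1/10$.
Run the algorithm on generated data within its time bound, and accept if $\hat t$ violates fewer than a tenth of the clauses.
This decides the gap problem with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.

(ii) Let the formula be uniquely satisfiable, so that $t$ is unique.
We verify \eqref{e:ident}.
Write $\dist=\dist(\OO,\OO^*)$.
Each probe is within $\mathrm{poly}\cdot\dist$ of its target.
If this quantity exceeds a small constant, \eqref{e:ident} is immediate.
Otherwise $\hat t$ solves every equation, so $\hat t=t$, and every gadget is within $\mathrm{poly}\cdot\dist$ of its true value.
By \eqref{e:pair}, the cross probes then give $|\bz^\top\Sig\bz'|\le\mathrm{poly}\cdot\dist$.
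The vectors $\be_0$ and $\be_+\pm\be_-$ span the random effects of a gadget, so this bounds all covariances between gadgets.
Hence \eqref{e:ident} holds with $K=\mathrm{poly}$.
An estimate within $\varepsilon_0$ of $\OO^*$ decodes to $t$, so again $\mathrm{NP}=\mathrm{RP}$.

(iii) A group takes one of polynomially many values, each with true probability at least $1/\mathrm{poly}$.
Let $\hat P$ be the empirical law of the groups and $P_{\OO}$ the law under $\OO$.
The likelihood is proportional to $\exp\{-n\,\mathrm{KL}(\hat P\,\|\,P_{\OO})\}$, and $\dist(\OO,\OO^*)=\mathrm{TV}(P_{\OO},P_{\OO^*})$.
Put $\varepsilon=\varepsilon_0/K$.
For $n\ge\mathrm{poly}$, with probability at least $0.99$, we have $\mathrm{TV}(\hat P,P_{\OO^*})\le\varepsilon/2$, and $\mathrm{KL}(\hat P\,\|\,P_{\OO})\le\varepsilon^2/4$ on a ball of radius $1/\mathrm{poly}$ about $\OO^*$.
This ball has prior mass at least $e^{-\mathrm{poly}}$.
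By Pinsker's inequality, $\mathrm{KL}(\hat P\,\|\,P_{\OO})\ge\varepsilon^2/2$ whenever $\dist(\OO,\OO^*)>\varepsilon$.
The posterior mass of such $\OO$ is at most $\exp(\mathrm{poly}-n\varepsilon^2/4)$, which is below $0.01$ for a large enough polynomial $n$.
By \eqref{e:ident}, the sampler then returns a point within $\varepsilon_0$ of $\OO^*$ with probability at least $0.49^2>1/10$.
This performs task (ii) on the instances just constructed.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{breslow1993} Breslow, N.E., Clayton, D.G.: Approximate inference in generalized linear mixed models. J. Amer. Statist. Assoc. \textbf{88}, 9--25 (1993)

\bibitem{baek2024} Baek, Y., Agazzi, A., Medeiros, F.A., Berchuck, S.: Scalable and calibrated sampling for Bayesian generalized linear mixed model via stochastic gradient Markov chain Monte Carlo. arXiv:2403.03007 (2024)

\bibitem{baek2026} Baek, Y., Berchuck, S.I.: Safe, scalable, and accurate Bayes posterior sampling for large-data generalized linear mixed models. arXiv:2604.26029 (2026)

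\bibitem{mendes2026} Mendes, E.F.: Inference at a computational budget for integrated likelihood models. arXiv:2612.23338 (2026)

\bibitem{ascolani2024} Ascolani, F., Zanella, G.: Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. Ann. Statist. \textbf{52}, 869--894 (2024)

\bibitem{belloni2009} Belloni, A., Chernozhukov, V.: On the computational complexity of MCMC-based estimators in large samples. Ann. Statist. \textbf{37}, 2011--2055 (2009)

\bibitem{nickl2024} Nickl, R., Wang, S.: On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. J. Eur. Math. Soc. \textbf{26}, 1031--1112 (2024)

\bibitem{altmeyer2022} Altmeyer, R.: Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. Preprint (2022)

\bibitem{zeger1988} Zeger, S.L., Liang, K.-Y., Albert, P.S.: Models for longitudinal data: a generalized estimating equation approach. Biometrics \textbf{44}, 1049--1060 (1988)

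\bibitem{jiang1998} Jiang, J.: Consistent estimators in generalized linear mixed models. J. Amer. Statist. Assoc. \textbf{93}, 720--729 (1998)

\bibitem{kakade2011} Kakade, S.M., Kalai, A.T., Kanade, V., Shamir, O.: Efficient learning of generalized linear and single index models with isotonic regression. In: Advances in Neural Information Processing Systems 24 (2011)

\bibitem{juditsky2019} Juditsky, A., Nemirovski, A.: Signal recovery by stochastic optimization. Autom. Remote Control \textbf{80}, 1878--1893 (2019)

\bibitem{kalai2008} Kalai, A.T., Klivans, A.R., Mansour, Y., Servedio, R.A.: Agnostically learning halfspaces. SIAM J. Comput. \textbf{37}, 1777--1805 (2008)

\bibitem{shalev2011} Shalev-Shwartz, S., Shamir, O., Sridharan, K.: Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput. \textbf{40}, 1623--1646 (2011)

\bibitem{stetter1978} Stetter, H.J.: The defect correction principle and discretization methods. Numer. Math. \textbf{29}, 425--443 (1978)

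\bibitem{tosh2019} Tosh, C., Dasgupta, S.: The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. In: Conference on Learning Theory (2019)

\bibitem{fotakis2021} Fotakis, D., Kalavasis, A., Kontonis, V., Tzamos, C.: Efficient algorithms for learning from coarse labels. In: Conference on Learning Theory (2021)

\bibitem{bodirsky2012} Bodirsky, M., Jonsson, P., von Oertzen, T.: Essential convexity and complexity of semi-algebraic constraints. Log. Methods Comput. Sci. \textbf{8}(4) (2012)

\bibitem{nemirovski2009} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. \textbf{19}, 1574--1609 (2009)

\bibitem{louis1982} Louis, T.A.: Finding the observed information matrix when using the EM algorithm. J. Roy. Statist. Soc. Ser. B \textbf{44}, 226--233 (1982)

\bibitem{karlin1966} Karlin, S., Studden, W.J.: Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York (1966)

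\bibitem{powers1970} Powers, R.T., St{\o}rmer, E.: Free states of the canonical anticommutation relations. Comm. Math. Phys. \textbf{16}, 1--33 (1970)

\bibitem{ledoux2001} Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)

\bibitem{lovasz2007} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms \textbf{30}, 307--358 (2007)

\bibitem{hastad2001} H{\aa}stad, J.: Some optimal inapproximability results. J. ACM \textbf{48}, 798--859 (2001)

\bibitem{valiant1986} Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoret. Comput. Sci. \textbf{47}, 85--93 (1986)

\end{thebibliography}

\end{document}
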